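# A SIMPLER PROOF OF THE MEAN COMPLEXITY OF STATISTICAL HEURISTIC SEARCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a simpler and complete proof of the main theorem of Zhang and Zhang on the search algorithm SPA\*. The setting is that of their proof. A uniform m-ary tree has one goal at depth N, the observations are independent and normal with known parameters, and every subtree reached is tested to a decision. Complexity is the number of observations. We prove the following.

(1) The mean complexity of a search that finds the goal is $\sim CN^2$, with their constant C.

(2) The mean over all searches is $(1-P_1)CN^2+o(N^2)$, where $P_1$ is the probability of losing the goal.

(3) Their bounds on both error probabilities hold, with the test thresholds unchanged.

Results (1) and (2) come from the strong law of large numbers and a one-line recursion. No formula for the mean sample size is used, and no overshoot is estimated.

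## 1. INTRODUCTION

Zhang and Zhang [1] prune a search tree with Wald's sequential probability ratio test (SPRT) [2]. Their Theorem 1 states that the goal is then found in about $CN^2$ steps on average, with prescribed error probabilities. The method was developed further in [3]-[5].

Their proof rests on Wald's approximate formulas for the SPRT. We replace these by a direct comparison: a test at depth k takes about $\lambda k$ observations for a constant $\lambda$, and the number of subtrees still alive is close in mean to the indicator of success. Section 2 gives this proof. Section 3 proves a bound on the error of a single test, a point that [1] takes for granted.

## 2. ALGORITHM SPA\* IN A UNIFORM TREE

### 2.1. The Observations

Let G be a uniform m-ary tree, $m\ge2$, and let $l=(s_0,\dots,s_N)$ be the path from the root to the goal. We identify a subtree with its root. The $T_i$-type subtrees tested in [1] are thus nodes of depth $k=i+1$. We adopt the hypothesis of [1] in the form in which its proof uses it.

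<u>Hypothesis I:</u> Each node other than the root supplies observations $x_1,x_2,\dots$. All observations are independent. Their law is $N(\mu_0,\sigma^2)$ at nodes on $l$ and $N(\mu_1,\sigma^2)$ at nodes off $l$. The parameters $\mu_0<\mu_1$ and $\sigma>0$ are known.

Fix $\alpha_0,\beta_0\in(0,1)$ and put
$$\alpha=\min\Big(\frac{\alpha_0}{1+\alpha_0},\frac{\beta_0}{1+\beta_0}\Big)<\frac12,\qquad b=\frac{2\sigma^2}{(\mu_1-\mu_0)^2},\qquad \lambda=b|\log\alpha|.$$

### 2.2. Algorithm SPA\*

<u>The test at depth k</u>

The nominal level is $(\alpha^k,\alpha^k/(m-1))$. The log-likelihood ratio and Wald's thresholds are
$$S_n=\frac{\mu_1-\mu_0}{\sigma^2}\sum_{j=1}^n\Big(x_j-\frac{\mu_0+\mu_1}{2}\Big),\qquad A_k=\frac{1-\alpha^k/(m-1)}{\alpha^k},\qquad B_k=\frac{\alpha^k/(m-1)}{1-\alpha^k}.$$
The test stops at the first time $\tau_k$ at which $S_n\ge\log A_k$ (the node is rejected) or $S_n\le\log B_k$ (the node is accepted).

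<u>The search</u>

Step 1: The root survives.

Step 2: For $k=1,\dots,N$, test all m children of each survivor of depth $k-1$. The accepted children survive.

The search *succeeds* if $s_N$ survives. Let X be the total number of observations. Let $P_1$ be the probability that some node on $l$ is rejected, and $P_2$ the probability that any node off $l$ is ever accepted.

Note: This is the procedure whose cost is counted in the proof in [1]. The steps listed there leave open what happens when several subtrees are accepted. We keep them all, as that proof does. The order in which A\* takes the observations does not affect the count. Stopping early when sampling happens to meet the goal can only lower X, $P_1$ and $P_2$.

<u>The errors of one test</u>

Put $W_n=S_n$ at a node off $l$ and $W_n=-S_n$ at a node on $l$. In both cases W is a random walk with $N(1/b,2/b)$ steps. Let $\varepsilon$ be the nominal probability of the error that is possible at this node, and $\varepsilon'$ that of the other error. The test stops when W leaves the interval $(-v,u)$, where
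$$e^{u}=\frac{1-\varepsilon}{\varepsilon'},\qquad e^{-v}=\frac{\varepsilon}{1-\varepsilon'}.$$
It errs exactly when W leaves on the lower side. At depth k, both $u=u_k$ and $v=v_k$ equal $k|\log\alpha|+O(1)$.

Write $p_k$ and $q_k$ for the actual error probabilities at depth k, on and off $l$ respectively. On a sample that ends in error, the true density is at most $e^{-v}$ times the density under the other hypothesis. Integrating gives Wald's bound: the error probability is at most $e^{-v}$. Hence
$$p_k,\ q_k\le\frac{\alpha^k}{1-\alpha^k}<1.\tag{1}$$

This is enough for the complexity. The exact bounds on $P_1$ and $P_2$ use the following, which is proved in Section 3.

<u>Proposition 1:</u> For the normal walk W and any $\varepsilon,\varepsilon'\in(0,\frac12)$, the test errs with probability at most $\varepsilon\max\{1,\ \frac12+\frac{\varepsilon'}{1-\varepsilon'}\}$. In particular, the nominal level holds when $\varepsilon,\varepsilon'\le\frac13$.

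### 2.3. The Mean Complexity of SPA\*

<u>Lemma:</u> Both on and off $l$, $E|\tau_k/k-\lambda|\to0$ as $k\to\infty$.

Proof: Run the tests for all k on one walk W. By the strong law, $W_n/n\to1/b$ almost surely. So W is bounded below, $\tau_k\to\infty$, and for all large k
$$W_{\tau_k-1}<u_k\le W_{\tau_k}.$$
Dividing by $\tau_k$ gives $u_k/\tau_k\to1/b$, that is, $\tau_k/k\to\lambda$ almost surely.

Let D be the number of $n\ge1$ with $W_n<n/(2b)$. The normal tail bound gives $ED\le\sum_n e^{-n/(16b)}<\infty$. If $1\le n<\tau_k$, then $W_n<u_k$, so either $n<2bu_k$ or n is counted by D. Thus $\tau_k\le1+2bu_k+D$, and dominated convergence applies to $\tau_k/k$. ∎

<u>Theorem 1:</u> Assume Hypothesis I, and let $C=mb|\log\alpha|/2$. Let I be the indicator of success of SPA\*. As $N\to\infty$ with the other parameters fixed,
$$E\,|X-CN^2I|=o(N^2).\tag{2}$$
Consequently
$$E(X\mid\text{success})\sim CN^2,\qquad EX=(1-P_1)CN^2+o(N^2).$$
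Moreover, $P_1\le\alpha_0$ and $P_2\le\beta_0$ for every N.

Proof: We regard the test at every node as carried out in advance, whether or not the search reaches it. Below, $o(\cdot)$ terms in k are uniform in $N\ge k$.

*Complexity.* Let $R_k$ be the number of survivors of depth k, and $F_k$ the mean number of them that lie off $l$. Whether a node is reached does not depend on its own observations, so
$$F_k\le mq_k\,ER_{k-1}\le mq_k(1+F_{k-1}),\qquad F_0=0.$$
By (1), $mq_k\to0$. Once $mq_k\le\frac12$ we have $F_k\le\max(1,F_{k-1})$. So $F_k$ is bounded, and the same recursion then gives $F_k\to0$.

The difference $R_k-I$ counts the survivors off $l$, together with $s_k$ if it survives and a later node on $l$ is rejected. Hence, by (1),
$$E|R_k-I|\le F_k+\sum_{j>k}p_j=o(1).$$

Let $X_k$ be the number of observations taken at depth k. It is the sum of $mR_{k-1}$ test lengths, and the set of nodes tested is independent of the observations at depth k. Since $ER_{k-1}$ is bounded, the Lemma gives $E|X_k-m\lambda kR_{k-1}|=o(k)$. Therefore
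$$E|X_k-m\lambda kI|=o(k).$$
Summing over $k\le N$ gives (2), because $m\lambda/2=C$. By (1), $EI=1-P_1=\prod_{k\le N}(1-p_k)$ is bounded away from 0. Both formulas for the mean follow.

*Errors.* Put $e_1=\alpha+\alpha^3/(1-\alpha)$ and $e_k=\alpha^k$ for $k\ge2$. Proposition 1 gives
$$p_k\le e_k,\qquad (m-1)q_k\le e_k.$$
For $k\ge2$ this holds because $\alpha^k<\frac13$. For $k=1$ it holds because $\frac12+\frac{\alpha}{1-\alpha}\le1+\frac{\alpha^2}{1-\alpha}$, which is the inequality $\alpha\le\frac12$.

A shallowest survivor off $l$ is one of the $m-1$ siblings of some $s_k$. So $P_2\le1-\prod_k(1-q_k)^{m-1}$. Hence $P_1$ and $P_2$ are both at most
$$1-\prod_k(1-e_k)\le e_1+(1-e_1)\frac{\alpha^2}{1-\alpha}\le e_1+\alpha^2=\frac{\alpha}{1-\alpha}=\min(\alpha_0,\beta_0).\qquad∎$$

Note: Since $P_1\ge p_1>0$, the constant for the mean over all searches is strictly less than C. The formula $\sim CN^2$ of [1] is exact for searches that find the path, and is an asymptotic upper bound for all searches.

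<u>Corollary:</u> Assume Hypothesis I. Replace the levels $\alpha^k$ by numbers $\gamma_k\in(0,\frac13]$ with $\sum_k\gamma_k<1$. Then $P_1,P_2\le\sum_k\gamma_k$, and the mean complexity of a successful search is $\sim mb\sum_{k\le N}|\log\gamma_k|$. For $\gamma_k$ proportional to $k^{-2}$, this is $\sim2mbN\log N$.

Proof: Proposition 1 gives $p_k\le\gamma_k$ and $(m-1)q_k\le\gamma_k$, so the error bounds follow by summing. The Lemma and the complexity argument hold with $b|\log\gamma_k|$ in place of $\lambda k$. ∎

### 2.4. Comparison with Earlier Results

The proof printed in [1] is brief because it takes three things as given.

(1) It quotes Wald's approximation to the mean sample size. The usual justification needs Wald's equation, the error probabilities, and a bound on the overshoot such as Lorden's [6]. The Lemma needs none of these.

(2) It treats the mean number of survivors as one at every depth. This omits the effect of errors at earlier depths. The recursion for $F_k$ accounts for them.

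(3) It identifies the actual errors of a test with the nominal ones. For general distributions, Wald's thresholds do not guarantee the nominal level [7]. Proposition 1 supplies what is needed in the normal case. If the nominal level is granted, as in [1], Section 3 can be dropped. It can also be dropped if one uses the thresholds $A_k=\alpha^{-k}$, $B_k=\alpha^k/(m-1)$, for which the bound $e^{-v}$ is already the nominal level.

The tools are classical. The argument of the Lemma is the standard strong-law argument for first passage times [8], used for sequential tests by Lai [9], among others. The change of measure is Wald's [2]. Comparing a normal walk with Brownian motion is also standard [10]. What we add is the reduction to estimate (2) and the factor-two argument of Section 3, for which we know no earlier source.

Zhang and Zhang later reported mean complexity $O(N\log N)$ for a modified algorithm [3], so that order in the Corollary is theirs. Zhang and Rao [5] treat nonparametric tests. We have not compared the proofs in [3]-[5] line by line with ours. Searches that backtrack achieve cost linear in the depth in related models [11], [12], but they are different algorithms from SPA\*.

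## 3. THE LEVEL OF WALD'S THRESHOLDS

We prove Proposition 1. Regard $W_n$ as the values at integer times of a Brownian motion $W(t)$ with drift $1/b$ and variance $2/b$ per unit time. Call its law P, and let Q be the law with the opposite drift. We use the strong Markov property and the change-of-drift formula [10]: for an event $\Gamma$ determined at an almost surely finite stopping time $\rho$,
$$P(\Gamma)=E_Q\big(e^{W(\rho)};\Gamma\big).\tag{3}$$

<u>Continuous observation</u>

Let T be the first time at which $W(t)$ equals u or $-v$, and let $z=P(W(T)=-v)$. By (3), the two exits have Q-probabilities $e^{-u}(1-z)$ and $e^{v}z$. These sum to 1, which forces $z=\varepsilon$.

<u>Observation at integer times</u>

The actual test cannot stop before T, and almost surely T is not an integer. After T, the test inspects the path at delays $\theta,\theta+1,\dots$, where $\theta=\lceil T\rceil-T$. It differs from the continuous test only if the path is first seen outside $(-v,u)$ on the side opposite to $W(T)$.

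For $0<\theta\le1$, let $r(\theta)$ be the P-probability of this reversal for a path started at $-v$. By reflection, a path started at u is reversed with Q-probability $r(\theta)$. Such a path has fallen by at least $u+v$, so by (3) its P-probability is at most $e^{-u-v}r(\theta)$. The strong Markov property at T now gives
$$P(\text{error})\le\varepsilon\,(1-\inf r)+(1-\varepsilon)e^{-u-v}\sup r=\varepsilon\Big(1-\inf r+\frac{\varepsilon'}{1-\varepsilon'}\sup r\Big).$$
Since $r(1)\le1$, the proposition follows once we show that
$$\tfrac12\,r(1)\le r(\theta)\le r(1)\qquad(0<\theta\le1).$$

Let $h(y)$ be the probability of ending on the upper side, given that an inspection finds the path at $-v+y$. Then $r(\theta)=Eh(W(\theta))$. The function h is 0 for $y\le0$ and 1 for $y\ge u+v$. It is nondecreasing, because raising a path preserves an exit on the upper side.

For $0<y<u+v$ we have $h(y)=Eh(y+W(1))\ge r(1)$. Thus $h\ge r(1)$ on $(0,\infty)$. Since $P(W(\theta)>0)\ge\frac12$, the lower bound follows.

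For $y\ge0$, with $\Phi$ the standard normal distribution function,
$$P(W(\theta)>y)=\Phi\Big(\frac{\theta/b-y}{\sqrt{2\theta/b}}\Big),$$
which increases with $\theta$. So the positive part of $W(\theta)$ is stochastically increasing in $\theta$. As h is nondecreasing and depends only on the positive part, $r(\theta)\le r(1)$. ∎
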